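\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}[Theorem]{Assumption}

\title{The Separating Curve in a Dividend Problem with an Exogenous Time Horizon and a Correlated Ornstein--Uhlenbeck Interest Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A company with Brownian surplus pays dividends at a bounded rate. They are discounted by an Ornstein--Uhlenbeck short rate with positive long-term yield. The remaining surplus is settled when an uncontrolled reference surplus with non-negative drift hits zero, or at a deadline if that comes first. We extend the verification theorem of Eisenberg, Kremsner and Steinicke from a deterministic horizon and independent noises to this horizon and any correlation $\rho\in(-1,1)$. Without a deadline we prove, for every such $\rho$, that it is optimal to pay exactly when the reference surplus exceeds a unique non-increasing function of the short rate, and we find the asymptotic slope of this curve. Its existence had been left open for $\rho=0$. With a deadline, the threshold form persists for $\rho=0$ and always fails for $\rho>0$.
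\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 49L20, 91G05, 35B50.

\section{Introduction}
Since De Finetti \cite{definetti}, insurance companies have been valued by their expected discounted dividends. For a Brownian surplus, a bounded dividend rate and a constant interest rate, it is optimal to pay whenever the surplus exceeds a fixed threshold \cite{asmussen}. A stochastic interest rate adds a state variable, and the threshold, if there is one, becomes a curve. For payments up to ruin, Eisenberg \cite{eisenberg} characterized the value function under an Ornstein--Uhlenbeck rate in the viscosity sense. Bandini, De Angelis, Ferrari and Gozzi \cite{bandini} obtained a monotone optimal barrier for unrestricted payments under an independent, positive Cox--Ingersoll--Ross rate.

The closest work to ours is that of Eisenberg, Kremsner and Steinicke \cite{eks}. They take an Ornstein--Uhlenbeck rate independent of the surplus, and replace the ruin time by a horizon that the strategy cannot influence. Their main result is a verification theorem for a deterministic horizon: the value function solves the Hamilton--Jacobi--Bellman (HJB) equation classically, and one pays when the short rate is above an explicit curve. Their second horizon is the time at which a reference surplus $Z$ hits zero. There they derive an optimality criterion from a backward stochastic differential equation. They leave open the HJB approach and the existence and uniqueness of a separating curve for the surplus \cite[Section 3.1.2]{eks}.

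The present paper settles both points and removes the independence assumption. We keep the other assumptions of \cite{eks}, in particular a positive long-term yield and a non-negative drift of $Z$. We allow any correlation $\rho\in(-1,1)$, and we stop at the earlier of the two horizons. The results are as follows.
\begin{itemize}
\item The verification theorem holds in this generality (Theorem \ref{thm:ver}). The value function and the curve of \cite{eks} are the limits as $Z_0\to\infty$.
\item Without a deadline, and for every $\rho\in(-1,1)$, the unique optimal strategy pays at the maximal rate exactly when $Z_s>\theta(r_s)$. The curve $\theta$ vanishes above a critical rate $r_*<0$. Below $r_*$ it is analytic and strictly decreasing, and it stays at bounded distance from an explicit line. This is the main result (Theorem \ref{thm:main}).
\item With a finite deadline, the optimal strategy is of threshold form if $\rho=0$, and never if $\rho>0$ (Theorem \ref{thm:finite}). For a finite deadline and $\rho<0$ we identify the optimal strategy but do not decide whether it is of threshold form.
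\end{itemize}

The verification is short, because the return is affine in the strategy. The difficulty is to show that the expected discount factor at the horizon crosses the level one at most once as $Z_0$ grows. For $\rho=0$ this follows from a variation-diminishing argument in the sense of Karlin \cite{karlin}. For $\rho\ne0$ the horizon and the discount factor are dependent. We first write the discounted law of the horizon through a Bessel bridge, a device known from passage problems with moving boundaries; see e.g.\ \cite{hdv}. For $\rho<0$ we then prove a hazard rate ordering from a parabolic equation with memory. For $\rho>0$ we adapt Kneser's proof of Rad\'o's theorem on planar harmonic maps \cite{kneser}; see \cite{an} for related results on more general elliptic equations.

Section \ref{sec:model} contains the model and the verification theorem. The separating curve is constructed in Section \ref{sec:curve}, and Section \ref{sec:finite} studies the effect of a deadline.

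\section{Dividend Maximization with an Exogenous Time Horizon}\label{sec:model}
Let $W$ and $W^\perp$ be independent standard Brownian motions with augmented filtration $\{\mF_s\}$. Fix $\rho\in(-1,1)$ and put $B=\rho W+\sqrt{1-\rho^2}\,W^\perp$. The short rate and its integral are
\[
\md r_s=a(b-r_s)\md s+\delta\md B_s,\quad r_0=r,\qquad U_s=\int_0^s r_y\md y,
\]
with $a,\delta>0$. A strategy is a progressively measurable process $c$ with values in $[0,\xi]$, where $\xi>0$. We choose the monetary unit so that the surplus has volatility one. The ex-dividend surplus and the reference surplus are
\[
X^c_s=x+\mu s+W_s-\int_0^sc_y\md y,\qquad Z_s=z+\nu s+W_s .
\]
Here $z\ge0$, and $\nu=\mu-\zeta$ for a fixed reference dividend rate $\zeta$. Write $l=x-z$ and $\tau=\inf\{s\ge0:Z_s=0\}$. As in \cite{eks}, the following is assumed throughout.

\begin{Assumption}\label{ass}
We have $\tilde b:=b-\frac{\delta^2}{2a^2}>0$ and $\zeta\in[0,\mu]$. In particular, $\nu\ge0$.
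\end{Assumption}

Let $u\in[0,\infty]$ be the time left until the deadline and let $\eta=u\wedge\tau$. Discounted quantities evaluated at $\eta$ are taken to be zero on $\{\eta=\infty\}$. The return function and the value function are
\[
V^c(u,r,z,l)=\E\Big[\int_0^\eta e^{-U_s}c_s\md s+e^{-U_\eta}X^c_\eta\Big],\qquad V=\sup_cV^c .
\]
The second model of \cite{eks} is the case $u=\infty$, $\rho=0$.

Put $\beta(t)=(1-e^{-at})/a$. Then $U_t=r\beta(t)+b(t-\beta(t))+\delta\int_0^t\beta(t-s)\md B_s$, which gives the Vasicek bond price
\begin{equation}\label{M}
M(t,r):=\E[e^{-U_t}]=e^{-\beta(t)(r-\bar\alpha(t))},\qquad
\bar\alpha(t):=\tilde b\Big(1-\frac t{\beta(t)}\Big)-\frac{\delta^2}{4a}\beta(t).
\end{equation}
The function $\bar\alpha$ is the curve of \cite{eks}, written in terms of the remaining time. The forward rate $f=-M_t/M$ is bounded in $t$ and satisfies
\begin{equation}\label{f}
e^{at}f(t,r)=r+\tilde b(e^{at}-1)+\frac{\delta^2}{2a}\beta(t).
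\end{equation}
The right side increases strictly from $r$ to $\infty$. Hence $f(\cdot,r)>0$ on $(0,\infty)$ if $r\ge0$. If $r<0$, then $f(\cdot,r)$ changes sign exactly once, from negative to positive.

\subsection{HJB approach}
Define
\[
\mL_0=\frac{\delta^2}2\partial_{rr}+a(b-r)\partial_r-r,\qquad
\mL=\frac12\partial_{zz}+\rho\delta\,\partial_{rz}+\nu\partial_z+\mL_0 ,
\]
and note that $\mL_0M=M_t$. Since $X^c-Z$ has derivative $\zeta-c$, the HJB equation reads
\begin{equation}\label{hjb}
-V_u+\mL V+\zeta V_l+\sup_{0\le c\le\xi}c(1-V_l)=0,\qquad V=z+l\ \text{ if $u=0$ or $z=0$}.
\end{equation}
For $u=\infty$, derivatives in $u$ are omitted. Our candidate is $l\phi+G$, where
\begin{align*}
\phi(u,r,z)&=\E[e^{-U_\eta}],\\
G(u,r,z)&=\E\Big[e^{-U_\eta}Z_\eta+\int_0^\eta e^{-U_s}\big\{\zeta\phi+\xi(1-\phi)^+\big\}(u-s,r_s,Z_s)\md s\Big].
\end{align*}

\subsection{Properties of the functions $\phi$ and $G$}
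The letter $C$ denotes finite constants that may change from line to line.

\begin{Lemma}\label{lem:mom}
For every $K\ge0$, the variable $\sup_{s\ge0}(1+s)^2e^{-U_s+K|r_s|}$ is integrable. Moreover, $0<\phi(u,r,z)\le Ce^{|r|/a}$ for all $u,r,z$.
\end{Lemma}
\begin{proof}
The initial rate enters $U_s$ through $r\beta(s)$ and $r_s$ through $re^{-as}$. So it suffices to prove the first claim for $r=0$. For an integer $k\ge0$, the Markov property and the exponential integrability of suprema of continuous Gaussian processes give
\[
\E\Big[\sup_{k\le s\le k+1}e^{-U_s+K|r_s|}\Big]\le C\,\E\big[e^{-U_k+(K+1/a)|r_k|}\big].
\]
Under the measure with density $e^{-U_k}/M(k,0)$, the variable $r_k$ is normal with mean $f(k,0)$ and variance at most $\delta^2/(2a)$. The right side is therefore at most $CM(k,0)\le Ce^{-\tilde bk}$. Multiply by $(k+2)^2$ and sum over $k$.
\end{proof}

\begin{Lemma}\label{lem:reg}
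In each of the cases $u<\infty$ and $u=\infty$, the functions $\phi$ and $G$ are continuous. For $u,z>0$, $\phi$ is smooth, $G$ is $C^1$ in $u$ and $C^2$ in $(r,z)$, and
\begin{equation}\label{pde}
-\phi_u+\mL\phi=0,\qquad -G_u+\mL G+\zeta\phi+\xi(1-\phi)^+=0 .
\end{equation}
Furthermore, $\phi_r<0$ there, and $\phi(u,r,z)=1$ has exactly one solution $r=\alpha(u,z)$. The function $\alpha$ is smooth.
\end{Lemma}
\begin{proof}
As a function of the initial value, $\tau\in[0,\infty]$ is almost surely continuous at any given $z$. Continuity of $\phi$ and $G$ follows by dominated convergence from Lemma \ref{lem:mom}. The term $e^{-U_\eta}Z_\eta$ vanishes if $u=\infty$, and has an integrable bound when $u,r,z$ are bounded.

Take a small cylinder in the interior; if $u=\infty$, regard $\phi$ and $G$ as constant in a dummy time variable. On this cylinder, the Dirichlet problem for $-\partial_u+\mL$ with continuous boundary values and a H\"older continuous source has a classical solution, which is smooth if the source is \cite[Chapter 3]{friedman}. Use the boundary values of $\phi$ and no source. By It\^o's formula and the strong Markov property, the solution equals $\phi$. Thus $\phi$ is smooth and $\zeta\phi+\xi(1-\phi)^+$ is locally Lipschitz, so the same argument applies to $G$.

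Finally, $\phi_r=-\E[\beta(\eta)e^{-U_\eta}]<0$. Since $\eta>0$ and $\mP[\eta<\infty]>0$, the function $\phi$ decreases in $r$ from $\infty$ to $0$. The implicit function theorem completes the proof.
\end{proof}

\begin{Theorem}[Verification Theorem]\label{thm:ver}
Let Assumption \ref{ass} hold, $\rho\in(-1,1)$ and $u\in(0,\infty]$. Then $V=l\phi+G$, and $V$ is a classical solution of \eqref{hjb}. The strategy
\[
c^*_s=\xi\one_{[r_s>\alpha(u-s,Z_s)]},\qquad s<\eta,
\]
is optimal. Every optimal strategy equals $c^*$ on $[0,\eta)$, up to a $\md s\otimes\md\mP$-null set.
\end{Theorem}
\begin{proof}
We have $X^c_\eta=Z_\eta+l+\int_0^\eta(\zeta-c_s)\md s$. Put $\hat\phi(s)=\phi(u-s,r_s,Z_s)$. On $\{s<\eta\}$ the Markov property gives $\E[e^{-U_\eta}|\mF_s]=e^{-U_s}\hat\phi(s)$. Lemma \ref{lem:mom} justifies Fubini's theorem, and so
\[
V^c=l\phi+\E\Big[e^{-U_\eta}Z_\eta+\int_0^\eta e^{-U_s}\big\{\zeta\hat\phi(s)+c_s(1-\hat\phi(s))\big\}\md s\Big].
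\]
This is at most $l\phi+G$. Equality holds if and only if, almost everywhere, $c=\xi$ on $\{\hat\phi<1\}$ and $c=0$ on $\{\hat\phi>1\}$. The set $\{\hat\phi=1\}$ is null because $(r_s,Z_s)$ has a density for $s>0$. Equation \eqref{hjb} follows from \eqref{pde} and $V_l=\phi$.
\end{proof}

\begin{Remark}\label{rem:limit}
Fix $u<\infty$, $r$ and $x$, and let $z\to\infty$. Replacing $\eta$ by $u$ changes the payoff only on $\{\tau<u\}$, by an amount with an integrable bound independent of $c$ and $z$. Hence $V(u,r,z,x-z)$ tends to the value function for the deterministic horizon. Likewise $\phi(u,r,z)\to M(u,r)$, and therefore $\alpha(u,z)\to\bar\alpha(u)$.
\end{Remark}

\begin{Remark}
The criterion of comparing the conditional discount factor with one is due to \cite[Section 3.2]{eks}. In \cite[Section 3.2.1]{eks} that factor is evaluated with the unconditional density of $\tau$, which gives an expression not involving $Z_s$. The Markov property gives $\hat\phi(s)$ instead, and the dependence on $Z_s$ is the subject of the next section.
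\end{Remark}

\section{The Separating Curve without a Deadline}\label{sec:curve}
In this section $u=\infty$, and we write $\phi(r,z)$ and $\alpha(z)$. Note that $\phi(r,0)=1$. Our goal is the following \emph{crossing property}:
\begin{equation}\label{cross}
\begin{aligned}
&\phi(r,z)<1\ \text{ for } r\ge0,\ z>0,\qquad \phi_z(0,0)<0,\\
&\phi_z(r,z)<0\ \text{ whenever $z>0$ and $\phi(r,z)=1$}.
\end{aligned}
\end{equation}

\subsection{A representation of $\phi$}
Let $p_0(t,z)=z(2\pi t^3)^{-1/2}e^{-z^2/(2t)}$. Let $Y$ be a three-dimensional Brownian bridge from $0$ to $0$ on $[0,t]$, and let $\mathbf e$ be a unit vector. Then $|Y_s+\frac stz\mathbf e|$, $s\le t$, is the three-dimensional Bessel bridge from $0$ to $z$. We use two classical facts; see \cite[Chapters VI, VII, XI]{ry}.
\begin{itemize}
\item[(B1)] A three-dimensional Bessel process $R$ from $0$ has density $2zp_0(t,z)$ at time $t$. Given $R_{t_1}$, with $t_1>0$, its law on $[t_1,t]$ is that of Brownian motion killed at zero, weighted by $R_t/R_{t_1}$.
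\item[(B2)] The time at which standard Brownian motion from $z>0$ hits zero has density $p_0(\cdot,z)$. Given that this time is $t$, the reversed path is the above Bessel bridge.
\end{itemize}
For a smooth function $n:[0,\infty)\to\R$ define $p=p_0\Gamma$, where
\begin{equation}\label{Gamma}
\Gamma(t,z)=\E\exp\Big\{-n(t)z+\int_0^tn'(s)\big|Y_s+\tfrac stz\mathbf e\big|\md s-\frac12\int_0^tn(s)^2\md s\Big\}.
\end{equation}

\begin{Lemma}\label{lem:p}
The function $p$ is smooth on $(0,\infty)\times[0,\infty)$, and
\begin{gather}
p_t=\tfrac12p_{zz}+n(t)p_z,\qquad p(t,0)=0<p_z(t,0),\label{peq}\\
|\partial_z\ln\Gamma(t,z)+n(t)|\le\frac1t\int_0^ts|n'(s)|\md s .\label{lip}
\end{gather}
We have $\Gamma(t,z)\to1$ as $(t,z)\to(0,0)$. For $t$ in a bounded interval and all $z>0$,
\begin{equation}\label{local}
\Gamma(t,z)\le Ce^{Cz},\qquad \Big|\frac{p_z}p-\frac1z+\frac zt\Big|\le C .
\end{equation}
\end{Lemma}
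\begin{proof}
Put $\mathcal E_t=\exp\{-\int_0^tn\md R-\frac12\int_0^tn^2\md s\}$. Integration by parts and (B1) show that $\int g(z)p(t,z)\md z=\E[g(R_t)\mathcal E_t/(2R_t)]$ for test functions $g$. Fix $t_1>0$. By (B1) and Girsanov's theorem, $p(t,\cdot)$, $t>t_1$, is the density of a Brownian motion with drift $-n$, killed at zero and started at time $t_1$ from the measure $p(t_1,y)\md y$. Its forward equation is \eqref{peq}. By \eqref{Gamma}, $p$ is continuous and vanishes at $z=0$, so interior and boundary regularity \cite[Chapter 3]{friedman} give smoothness. Also $p_z(t,0)=(2\pi t^3)^{-1/2}\Gamma(t,0)>0$.

The map $z\mapsto|Y_s+\frac stz\mathbf e|$ is Lipschitz with constant $s/t$, which proves \eqref{lip}. By Brownian scaling, $\Gamma(t,0)$ is bounded for bounded $t$ and tends to $1$ as $t\to0$. The remaining claims follow.
\end{proof}

Unless stated otherwise, we take from now on
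\[
n(t)=\nu-\rho\delta\beta(t).
\]
The point of the next lemma is that $p$ does not depend on $r$.

\begin{Lemma}\label{lem:repr}
For $z>0$ we have $\phi(r,z)=\int_0^\infty M(t,r)p(t,z)\md t$.
\end{Lemma}
\begin{proof}
Integrating out $W^\perp$ gives
\[
\E[e^{-U_t}|W]=M(t,r)\exp\Big\{-\rho\delta\int_0^t\beta(t-s)\md W_s-\frac{\rho^2\delta^2}2\int_0^t\beta(s)^2\md s\Big\}.
\]
The stochastic integral is defined pathwise by integration by parts, and we may substitute $t=\tau$. On $\{\tau=t\}$, the law of $Z$ stopped at $\tau$ has density $e^{-\nu z-\nu^2t/2}$ with respect to the driftless law. Since $\md W=\md Z-\nu\md s$ and $Z_t=0$, the two exponents add up to
\[
\int_0^tn(t-s)\md Z_s-\frac12\int_0^tn^2\md s=-n(t)z+\int_0^tn'(s)Z_{t-s}\md s-\frac12\int_0^tn^2\md s .
\]
Now apply (B2).
\end{proof}

\subsection{Behavior of $\phi$ for large and small $z$}
Define
\begin{equation}\label{lambda}
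\nu_*=\nu-\frac{\rho\delta}a,\qquad\omega=\sqrt{\nu_*^2+2\tilde b},\qquad\lambda=\nu_*+\omega>0 .
\end{equation}
With $K=\delta/a^2$, we have for all $t>0$ and $z\geq0$
\begin{equation}\label{global}
|\partial_z\ln\Gamma+\nu_*|\le\frac{\delta\beta(t)}{at}\le\min\Big\{\frac\delta a,\frac Kt\Big\},\qquad
\big|\ln\Gamma(t,0)+\tfrac12\nu_*^2t\big|\le C .
\end{equation}
The first bound follows from \eqref{lip} and $n(t)-\nu_*=\rho\delta e^{-at}/a$. For the second, note that $n^2-\nu_*^2$ is integrable, and let $I=\int_0^t|n'(s)||Y_s|\md s$. Jensen's inequality for the density $\frac a2e^{-as/2}$ gives $\E e^I\le\sup_{s\le t}\E\exp\{\frac{2\delta}ae^{-as/2}|Y_s|\}$. This is bounded in $t$, since the coordinates of $Y_s$ have variance at most $s$. Finally, $\E e^{-I}\ge1/\E e^I$.

The bounds \eqref{local} and \eqref{global} allow us to differentiate the integral in Lemma \ref{lem:repr} once in $z>0$ and any number of times in $r$.

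\begin{Lemma}\label{lem:large}
{\rm(a)} $\alpha(z)=-a\lambda z+O(1)$ as $z\to\infty$.

{\rm(b)} For every $\hat r\in\R$ there is $\hat z$ such that $\phi_z<0$ on $[\hat r,\infty)\times[\hat z,\infty)$.
\end{Lemma}
\begin{proof}
Let $g_y(t)=p_0(t,y)e^{\omega y-\omega^2t/2}$. This is the inverse Gaussian density with mean $y/\omega$ and variance $y/\omega^3$. It satisfies $\int e^{-at}g_y(t)\md t=e^{-\kappa y}$ with $\kappa=\sqrt{\omega^2+2a}-\omega>0$.

For $z\ge4K$ put $z_\pm=\sqrt{z^2\pm2Kz}=z+O(1)$. Then $p_0(t,z)e^{\mp Kz/t}=(z/z_\pm)p_0(t,z_\pm)$. Thus \eqref{M} and \eqref{global} give, uniformly in $t$, $r$ and $z\ge4K$,
\begin{equation}\label{sandwich}
C^{-1}e^{-r\beta(t)-\lambda z}g_{z_+}(t)\le M(t,r)p(t,z)\le Ce^{-r\beta(t)-\lambda z}g_{z_-}(t).
\end{equation}

(a) By \eqref{sandwich}, $\phi(0,z)\to0$, so $\alpha(z)<0$ for large $z$. Integrate \eqref{sandwich} at $r=\alpha(z)$, using Jensen's inequality on the left and $\beta\le1/a$ on the right. This yields
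\[
\frac{|\alpha(z)|}a\big(1-e^{-\kappa z_+}\big)-\lambda z-\ln C\le0\le\frac{|\alpha(z)|}a-\lambda z+\ln C,
\]
and (a) follows.

(b) Consider the probability measure $\pi_{r,z}(\md t)=M(t,r)p(t,z)\md t/\phi(r,z)$. By \eqref{global},
\[
\frac{\phi_z}\phi(r,z)\le\frac1z-\nu_*-(z-K)\int\frac1t\,\pi_{r,z}(\md t).
\]
For $r\ge\hat r$, the density of $\pi_{r,z}$ with respect to $\pi_{\hat r,z}$ is non-increasing in $t$. The integral is therefore smallest at $r=\hat r$. By \eqref{sandwich}, $\pi_{\hat r,z}(\md t)\le Cg_{z_-}(t)\md t$, with $C$ depending on $\hat r$. Hence $t/z\to1/\omega$ in $\pi_{\hat r,z}$-probability, and $\liminf_{z\to\infty}\int(z/t)\,\pi_{\hat r,z}(\md t)\ge\omega$. We conclude that $\limsup_{z\to\infty}\sup_{r\ge\hat r}\phi_z/\phi\le-\lambda<0$.
\end{proof}

Let $\HH=\R\times[0,\infty)$. For $i\ge1$ put
\[
m_i(r)=\int_0^\infty\beta(t)^iM(t,r)p_z(t,0)\md t .
\]
These integrals are positive, and finite by \eqref{global} and $\beta(t)\le t$. They satisfy $m_i'=-m_{i+1}$.

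\begin{Lemma}\label{lem:bdry}
The function $\phi$ is smooth on $\HH$ and real analytic for $z>0$. Each of its derivatives is bounded by $Ce^{C|r|}$, uniformly in $z$. Moreover, $\phi_{rz}(r,0)=-m_1(r)$.
\end{Lemma}
\begin{proof}
The operator $\mL$ is elliptic because $|\rho|<1$, and its coefficients are analytic. So $\phi$ is analytic in the interior. It is continuous with constant boundary values, hence smooth up to the boundary \cite[Section 6.4]{gt}. Rescale discs and half-discs of radius comparable to $1/(1+|r|)$ to unit size. The rescaled coefficients and their derivatives are uniformly bounded, so the Schauder estimates \cite[Chapter 6]{gt} and Lemma \ref{lem:mom} give the bounds.

Since $\phi_r(r,0)=0$, we have $\phi_{rz}(r,0)=-\lim_{z\to0}\int\beta M\,p(t,z)z^{-1}\md t$. By \eqref{global}, $p(t,z)/z\le Cp_z(t,0)$ for $z\le1$, and dominated convergence applies.
\end{proof}

\subsection{The case $\rho\le0$}
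Here $n$ is non-negative and non-decreasing. Define
\[
S(t,z)=1-\int_0^tp(s,z)\md s .
\]
For $\rho=0$ this is $\mP[\tau>t]$. We show that for $\rho<0$ it is still a survival function, and that its hazard rate does not increase with $z$.

\begin{Lemma}\label{lem:hazard}
Let $\rho\le0$. For $t,z>0$ we have $0<S<1$ and
\begin{equation}\label{Sz}
S_z(t,z)=2\int_z^\infty p(t,y)\md y+2\int_0^tn(s)p(s,z)\md s>0 .
\end{equation}
The function $\Lambda=S_z/S$ is non-decreasing in $t$, and $\Lambda(0+,z)=0$.
\end{Lemma}
\begin{proof}
\emph{Step 1: identities valid for any smooth $n\ge0$.} By \eqref{local}, $S_z=-\int_0^tp_z\md s$, which tends to $0$ as $t\to0$. Integrating \eqref{peq} over $(0,t)\times(z,\infty)$ gives \eqref{Sz}. As $z\to0$, the probability density $p_0(\cdot,z)$ concentrates at zero, so $S(t,0+)=0$ by Lemma \ref{lem:p}. Hence $S>0$ for $z>0$, and we set $S(t,0)=0$. Differentiating \eqref{Sz},
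\begin{equation}\label{Szz}
S_{zz}(t,z)=-2p(t,z)+2\int_0^tn(s)p_z(s,z)\md s .
\end{equation}
Insert $p=-S_t$ and integrate by parts in $s$. This gives
\begin{equation}\label{Seq}
S_t=\tfrac12S_{zz}+nS_z-\Sigma,\qquad\Sigma(t,z):=\int_0^tn'(s)S_z(s,z)\md s .
\end{equation}
Put $H=p/S$. Since $\Lambda_t=-H_z$, it remains to show that $H$ is non-increasing in $z$.

\emph{Step 2: constant $n=\nu$.} Now $p=p_0e^{-\nu z-\nu^2t/2}$, and its total mass in $t$ is $e^{-2\nu z}$. Therefore
\[
\frac1{H}=\int_t^\infty\Big(\frac ts\Big)^{3/2}e^{-\frac{\nu^2(s-t)}2}e^{\frac{z^2}2(\frac1t-\frac1s)}\md s+2\sqrt{2\pi t^3}\,e^{\frac{\nu^2t}2}\,\frac{\sinh\nu z}z\,e^{\frac{z^2}{2t}} .
\]
This is a power series in $z^2$ with positive coefficients. Thus $H_z<0$ for $z>0$, $H_z(t,0)=0$ and $H_{zz}(t,0)<0$. This settles the case $\rho=0$.

\emph{Step 3.} Suppose that $n$ is smooth, $n=\nu$ on $[0,\varepsilon]$ and $n'>0$ on $(\varepsilon,\infty)$. We claim that $H_z<0$ for all $t,z>0$.

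For $t\le\varepsilon$ this is Step 2. The explicit formulas there and $S(t,z)=S(\varepsilon,z)-\int_\varepsilon^tp\md s$ show that $S$ is smooth on $(0,\infty)\times[0,\infty)$. Both $p$ and $S$ have simple zeros at $z=0$, so $H$ is smooth and positive on the same set. Evaluating \eqref{peq} and \eqref{Seq} at $z=0$ gives
\begin{equation}\label{H0}
\frac{H_z}H(t,0)=\Big(\frac{p_{zz}}{2p_z}-\frac{S_{zz}}{2S_z}\Big)(t,0)=-\frac{\Sigma}{S_z}(t,0),
\end{equation}
which is zero for $t\le\varepsilon$ and negative for $t>\varepsilon$. By \eqref{local}, $H_z/H<p_z/p<0$ for large $z$, uniformly for bounded $t$.

Let $t_0=\sup\{t:H_z<0\text{ on }(0,t]\times(0,\infty)\}\ge\varepsilon$, and assume $t_0<\infty$. Then there are points $(t_k,z_k)\to(t_0,z_0)$ with $z_k>0$, $H_z(t_k,z_k)\ge0$ and $z_0<\infty$. By continuity, $H_z\le0$ for $t\le t_0$, and $H_z(t_0,z_0)=0$.

If $z_0=0$, then $t_0=\varepsilon$ by \eqref{H0}. But $H_{zz}<0$ near $(\varepsilon,0)$ and $H_z(\cdot,0)\le0$, so $H_z(t_k,z_k)<0$ for large $k$, which is impossible. Hence $z_0>0$, and then $t_0>\varepsilon$ by Step 2.

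From \eqref{peq} and \eqref{Seq} we obtain $H_t=\frac12H_{zz}+(\Lambda+n)H_z+H\Sigma/S$. Differentiation in $z$ yields
\[
H_{zt}=\tfrac12H_{zzz}+(\Lambda+n)H_{zz}+\Big(\Lambda_z+\frac\Sigma S\Big)H_z+\frac HS(\Sigma_z-\Lambda\Sigma).
\]
At $(t_0,z_0)$ we have $H_z=H_{zz}=0$ and $H_{zzz}\le0\le H_{zt}$. With $\Lambda_0=\Lambda(t_0,z_0)>0$, it follows that
\begin{equation}\label{contra}
\Sigma_z(t_0,z_0)\ge\Lambda_0\Sigma(t_0,z_0).
\end{equation}
On the other hand, $H_z\le0$ and $\Lambda_t\ge0$ up to time $t_0$. At $z_0$ this gives $p_z/p\le\Lambda\le\Lambda_0$ for all times $t\le t_0$. Since $n\ge0$, formulas \eqref{Szz} and \eqref{Sz} imply
\[
S_{zz}(t,z_0)<2\Lambda_0\int_0^tn(s)p(s,z_0)\md s\le\Lambda_0S_z(t,z_0),\qquad0<t\le t_0 .
\]
Multiply by $n'(t)$ and integrate over $(0,t_0)$. As $t_0>\varepsilon$, the result contradicts \eqref{contra}. The claim is proved.

\emph{Step 4.} Let $\rho<0$. Define $n_\varepsilon$ by $n_\varepsilon(0)=\nu$ and $n_\varepsilon'=\chi_\varepsilon n'$. Here $\chi_\varepsilon$ is smooth, vanishes on $[0,\varepsilon]$, takes values in $(0,1]$ afterwards, and equals one on $[2\varepsilon,\infty)$. By \eqref{Gamma} and dominated convergence, the corresponding functions $p$, $S$ and $H$ converge pointwise, for $t,z>0$, to those of $n$. By Step 3, $H$ is non-increasing in $z$.
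\end{proof}

\begin{Lemma}\label{lem:neg}
If $\rho\le0$, the crossing property \eqref{cross} holds.
\end{Lemma}
\begin{proof}
Integration by parts in Lemma \ref{lem:repr} gives
\begin{equation}\label{parts}
1-\phi(r,z)=\int_0^\infty M(t,r)f(t,r)S(t,z)\md t .
\end{equation}
For $r\ge0$ the integrand is positive, so $\phi<1$. By \eqref{Sz}, $\liminf_{z\to0}S(t,z)/z>0$, and Fatou's lemma gives $\phi_z(0,0)<0$.

Now let $z>0$ and $\phi(r,z)=1$. Then $r<0$, and $f(\cdot,r)$ changes sign at some $t^*>0$. By \eqref{local}, \eqref{global} and $\int p\md t\le1$, the function $S_z$ is bounded in $t$, locally uniformly in $z$. So we may differentiate \eqref{parts}. Since the integral in \eqref{parts} vanishes at our point,
\begin{equation}\label{vd}
-\phi_z(r,z)=\int_0^\infty M(t,r)f(t,r)S(t,z)\big(\Lambda(t,z)-\Lambda(t^*,z)\big)\md t .
\end{equation}
By Lemma \ref{lem:hazard} the integrand is non-negative, and it is positive for small $t$.
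\end{proof}

\subsection{The case $\rho>0$}
Now $n$ decreases and may become negative, so the preceding proof does not apply. We work instead with the elliptic equation $\mL\phi=0$ in $\HH$.

\begin{Lemma}\label{lem:max}
Let $v$ be a linear combination of $\phi$, $\phi_z$ and $\phi_{zz}$. Then every connected component of $\{v>0\}$ or of $\{v<0\}$ in $\HH$ meets the line $z=0$.
\end{Lemma}
\begin{proof}
The coefficients of $\mL$ do not depend on $z$, so $\mL v=0$. Suppose a component $D$ misses the line. Then $D$ is open in $\R^2$ and $v=0$ on $\partial D$. Start $(r_s,Z_s)$ in $D$, and stop $e^{-U_s}v(r_s,Z_s)$ when $D$ is left. By Lemmas \ref{lem:mom} and \ref{lem:bdry}, this local martingale has an integrable bound and tends to zero, whether or not $D$ is ever left. Hence $v$ vanishes at the starting point, a contradiction.
\end{proof}

Put $\Phi=\phi_z/\phi$ and $\Psi=\phi_{zz}/\phi$. The first step below shows that $(\Phi,\Psi)$ maps the line $z=0$ onto a convex curve. This is what makes Kneser's argument available.

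\begin{Lemma}\label{lem:jac}
If $\rho>0$, then $J:=\Phi_z\Psi_r-\Phi_r\Psi_z>0$ on $\HH$.
\end{Lemma}
\begin{proof}
\emph{Step 1: boundary values.} On $z=0$ we have $\phi=1$ and $\Phi_r=-m_1<0$. There the equation $\mL\phi=0$ reads $\Psi=2r+2\rho\delta m_1-2\nu\Phi$. For $\gamma\in\R$ it follows that
\begin{equation}\label{chi}
\partial_r(\Psi+\gamma\Phi)(r,0)=m_1(r)\big(\chi(r)-\gamma\big),\qquad\chi:=\frac2{m_1}-2\rho\delta\frac{m_2}{m_1}+2\nu .
\end{equation}
The function $1/m_1$ is strictly increasing. By the Cauchy--Schwarz inequality, $(m_2/m_1)'=(m_2^2-m_1m_3)/m_1^2\le0$. Since $\rho>0$, the function $\chi$ is strictly increasing. Thus $(\Psi+\gamma\Phi)(\cdot,0)$ is either strictly monotone, or first strictly decreasing and then strictly increasing.

\emph{Step 2: $J>0$ on $z=0$.} Fix $P=(\hat r,0)$. Take $\gamma=\chi(\hat r)$, $h=\Psi+\gamma\Phi$ and $v=\phi\,(h-h(P))$. By \eqref{chi}, $v(r,0)>0$ for $r\ne\hat r$. Lemma \ref{lem:max} gives $v\ge0$ in $\HH$. The strong maximum principle and Hopf's lemma apply at a minimum of value zero, whatever the sign of the zero-order coefficient \cite[Section 3.2]{gt}. They give $h_z(P)=v_z(P)>0$. Since $\Psi_r=-\gamma\Phi_r$ at $P$, we obtain $J(P)=m_1(\hat r)h_z(P)>0$.

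\emph{Step 3: $J\ne0$ for $z>0$.} Suppose $J(P)=0$ at an interior point $P$. Then $\nabla h(P)=0$, either for $h=\Phi$ or for $h=\Psi+\gamma\Phi$ with some $\gamma$. Put $v=\phi\,(h-h(P))$, so that $v$ and $\nabla v$ vanish at $P$. By Step 1, $v$ is not identically zero, and $\{r:v(r,0)<0\}$ is an interval or empty. By Lemma \ref{lem:max}, the set $\{v<0\}$ is connected.

Since $v$ is analytic, its Taylor series at $P$ has a first non-zero homogeneous term, of some degree $k\ge2$. This term is annihilated by the second-order part of $\mL$. After a linear change of coordinates it is a harmonic polynomial, with $2k$ sectors of alternating sign. Hence there are four short segments issuing from $P$ on which, apart from $P$, the signs of $v$ are $-,+,-,+$ in cyclic order.

Join the two negative segments by a polygonal path in $\{v<0\}$. After removing loops, we obtain a simple closed polygon $\Pi\subset\{v<0\}\cup\{P\}$ which consists of these two segments near $P$. The positive segments lie on different sides of $\Pi$, so one of them is inside. The component of $\{v>0\}$ containing it cannot meet $\Pi$, and therefore lies inside $\Pi$. As $\Pi\subset\HH$, the inside of $\Pi$ is contained in $\{z>0\}$. This contradicts Lemma \ref{lem:max}.

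Since $J$ is continuous and $\HH$ is connected, Steps 2 and 3 prove the lemma.
\end{proof}

\begin{Lemma}\label{lem:pos}
Let $\rho>0$. Then $\phi_z<0$ on $[0,\infty)^2$, and $\phi_{zz}<0$ at every point of $\HH$ where $\phi_z=0$. In particular, the crossing property \eqref{cross} holds.
\end{Lemma}
\begin{proof}
For $r\ge0$ and $z>0$, Lemma \ref{lem:repr} and \eqref{f} give $\mL_0\phi=-\int Mfp\md t<0$. Hence $\phi_{zz}+2\rho\delta\phi_{rz}+2\nu\phi_z>0$ there. So for $r,z\ge0$ the function
\[
s\mapsto e^{2\nu s}\phi_z(r+2\rho\delta s,z+s),\qquad s\ge0,
\]
is increasing. By Lemma \ref{lem:large}(b) it is negative for large $s$, and therefore also at $s=0$.

Next, suppose that $\Phi=0$ and $\Psi\ge0$ at a point with first coordinate $\hat r$. The set
\[
A=\{(r,z)\in\HH:\ r\ge\hat r,\ \Phi(r,z)=0,\ \Psi(r,z)\ge0\}
\]
is non-empty and closed. It is bounded by the first part and Lemma \ref{lem:large}(b). Let $P$ maximize $\Psi$ on $A$. Starting from $P$, follow the flow $(\dot r,\dot z)=(\Phi_z,-\Phi_r)$ for a short time. It stays in $\HH$, because $-\Phi_r=m_1>0$ on $z=0$. Along the flow,
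\[
\Phi=0,\qquad\dot\Psi=J>0,\qquad\dot r=\Phi_z=\Psi-\Phi^2=\Psi\ge0 .
\]
Thus the flow remains in $A$ while $\Psi$ increases strictly. This contradicts the choice of $P$.

Consequently, $\phi_z(r,\cdot)$ has at most one zero and is negative to the right of it. If $z>0$ and $\phi(r,z)=1=\phi(r,0)$, then Rolle's theorem places such a zero in $(0,z)$. Hence $\phi_z(r,z)<0$. The first line of \eqref{cross} follows from $\phi_z<0$ on $[0,\infty)^2$.
\end{proof}

\subsection{The optimal strategy}

\begin{Theorem}[Separating curve]\label{thm:main}
Let Assumption \ref{ass} hold, $u=\infty$ and $\rho\in(-1,1)$. There is exactly one function $\theta:\R\to[0,\infty)$ such that
\[
\phi(r,z)>1\ \text{ for }0<z<\theta(r),\qquad\phi(r,z)<1\ \text{ for }z>\theta(r).
\]
The optimal strategy, which is unique in the sense of Theorem \ref{thm:ver}, is
\[
c^*_s=\xi\one_{[Z_s>\theta(r_s)]}.
\]
The function $\phi_z(\cdot,0)$ has a unique zero $r_*$, and $r_*<0$. The curve $\theta$ is continuous and vanishes on $[r_*,\infty)$. On $(-\infty,r_*)$ it is positive and real analytic, with $\theta'<0$. With $\lambda$ from \eqref{lambda},
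\[
\theta(r)=\frac{|r|}{a\lambda}+O(1)\qquad\text{as }r\to-\infty .
\]
\end{Theorem}
\begin{proof}
By Lemmas \ref{lem:neg} and \ref{lem:pos}, property \eqref{cross} holds. Since $\phi_r<0$, we get $\alpha<0$ and $\alpha'=-\phi_z/\phi_r<0$. The function $\alpha$ is analytic by the implicit function theorem.

Put $r_*=\alpha(0+)\le0$. Apply Rolle's theorem to $\phi(\alpha(z),\cdot)$ on $[0,z]$ and let $z\to0$. This gives $\phi_z(r_*,0)=0$. The zero is unique by Lemma \ref{lem:bdry}, and $r_*\ne0$ by \eqref{cross}.

By Lemma \ref{lem:large}(a), $\alpha$ maps $(0,\infty)$ onto $(-\infty,r_*)$. Let $\theta$ be its inverse, extended by zero to $[r_*,\infty)$. For $z>0$, the numbers $1-\phi(r,z)$, $r-\alpha(z)$ and $z-\theta(r)$ have the same sign. This proves the existence and uniqueness of $\theta$. The remaining claims follow from Theorem \ref{thm:ver} and Lemma \ref{lem:large}(a).
\end{proof}

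In the variables of \cite{eks}, one pays when $x>l+\theta(r)$. For $\rho=0$ this is the curve asked for there.

\begin{Example}
For $\rho=0$ we have $\phi-1=\int_0^\infty(M-1)p\md t-(1-e^{-2\nu z})$. Dividing by $z$ and letting $z\to0$ shows that $r_*$ is the unique solution of
\[
\int_0^\infty\big(M(t,r_*)-1\big)\frac{e^{-\nu^2t/2}}{\sqrt{2\pi t^3}}\md t=2\nu .
\]
\end{Example}

In economic terms, a retained unit is paid out at time $\tau$. Retaining it is worthwhile only if the horizon is likely to arrive before the gain from negative rates has been undone by mean reversion. This requires both a sufficiently negative rate and a sufficiently low reference surplus. The curve does not depend on $\xi$. Since $\lambda$ decreases in $\rho$, a higher correlation raises the threshold at very negative rates.

\section{Dividend Maximization with a Deadline}\label{sec:finite}
Let now $0<u<\infty$. We say that the optimal strategy is of \emph{threshold form} at $u$ if $\alpha(u,\cdot)$ is non-increasing. Equivalently, if it pays at $(u,r,z)$, then it also pays at $(u,r,z')$ for every $z'>z$. Part (b) below shows that the assumption $u=\infty$ cannot be dropped from Theorem \ref{thm:main}.

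\begin{Theorem}\label{thm:finite}
Let Assumption \ref{ass} hold and $0<u<\infty$.
\begin{itemize}
\item[\rm(a)] If $\rho=0$, then $\alpha_z<0$, $\alpha_u<0$ and $\bar\alpha(u)<\alpha(u,z)<0$ for all $z>0$. The optimal strategy is of threshold form, and the threshold $\inf\{z>0:r>\alpha(u,z)\}$ is finite exactly when $r>\bar\alpha(u)$.
\item[\rm(b)] If $0<\rho<1$, then $\alpha(u,z)<\bar\alpha(u)$ for all large $z$. The optimal strategy is not of threshold form at $u$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) By independence, $\phi=\E[M(u\wedge\tau,r)]$. Hence
\[
1-\phi(u,r,z)=\int_0^uM(t,r)f(t,r)S(t,z)\md t .
\]
At $r=\alpha(u,z)$ the integral vanishes, so $f(\cdot,r)$ changes sign at some $t^*\in(0,u)$. This forces $r<0$ and $f(u,r)>0$, whence $\phi_u<0$. Formula \eqref{vd}, with upper limit $u$, gives $\phi_z<0$. The assertions follow from $\phi_r<0$ and Remark \ref{rem:limit}.

(b) Take $r=\bar\alpha(u)$, so that $M(u,r)=1$, and let $Q=\sup_{0<t\le u}|\bar\alpha(t)|<\infty$. The strong Markov property, the inequality $M-1\ge\ln M$ and \eqref{M} give
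\begin{equation}\label{last}
\begin{aligned}
1-\phi(u,r,z)&=\E\big[e^{-U_\tau}\big(M(u-\tau,r_\tau)-1\big)\one_{[\tau<u]}\big]\\
&\ge-\E\big[\beta(u-\tau)\,e^{-U_\tau}(r_\tau+Q)\one_{[\tau<u]}\big].
\end{aligned}
\end{equation}
On $\{\tau=t\}$ with $t<u$, integration by parts yields
\[
\int_0^te^{-a(t-s)}\md W_s=-e^{-at}z-a\int_0^te^{-a(t-s)}Z_s\md s-\nu\beta(t)\le-e^{-au}z .
\]
Thus $\E[r_\tau|W]\le|r|+|b|-\rho\delta e^{-au}z$ on $\{\tau<u\}$. Given $W$, the pair $(r_\tau,U_\tau)$ is Gaussian with covariance $(1-\rho^2)\delta^2\int_0^\tau e^{-as}\beta(s)\md s\ge0$. Therefore, on this event,
\[
\E\big[e^{-U_\tau}(r_\tau+Q)\,\big|\,W\big]\le\E[e^{-U_\tau}|W]\,\big(|r|+|b|+Q-\rho\delta e^{-au}z\big).
\]
The right side is negative for large $z$. Since $\mP[\tau<u]>0$, \eqref{last} then gives $\phi(u,\bar\alpha(u),z)<1$, that is, $\alpha(u,z)<\bar\alpha(u)$. By Remark \ref{rem:limit}, $\alpha(u,z)\to\bar\alpha(u)$ as $z\to\infty$. So $\alpha(u,\cdot)$ cannot be non-increasing.
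\end{proof}

The mechanism in (b) is the following. From a high level, $Z$ can reach zero before the deadline only through a steep fall. Under positive correlation this fall drives the short rate far below zero, so the horizon arrives just when further waiting would have been profitable. At rates slightly below $\bar\alpha(u)$, this risk makes paying optimal at some levels of $Z$, while waiting is optimal at all sufficiently high levels.

\end{document}
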